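# Exponential lower bounds for derivations of context-specific independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labeled directed acyclic graph (LDAG) is a Bayesian network structure whose arrows may vanish in specified contexts. Corander, Hyttinen, Kontinen, Pensar and Väänänen gave a calculus for the independence statements implied by an LDAG, and suggested that its exponential case analysis may be unavoidable. We prove this without any complexity assumption. For every $\varepsilon>0$ we construct LDAGs on $n$ binary variables, with in-degree bounded in terms of $\varepsilon$, and implied statements whose derivations need $2^{(1-\varepsilon)n-O(k)}$ lines. The bound holds even if the calculus is extended by every rule with at most $k$ premises that is sound for all distributions or for all teams. If a context may be an arbitrary set of values of the conditioning variables, $2^{\Omega(n)-O(k)}$ lines are still needed. The intersection axiom, whose soundness requires positivity, shortens these derivations to $O(n^2)$ lines. Together with arbitrary sets as contexts, it derives every statement implied by a maximal and regular LDAG in $O(n^4)$ lines, where the size of the contexts is not counted.

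## 1. Introduction

The directed acyclic graph (DAG) of a Bayesian network records conditional independence (CI) statements among random variables. Reasoning about these statements is easy. The implied ones are recognized by $d$-separation, and each has a short derivation from the semi-graphoid axioms [1, 2].

Some independencies hold only for particular values of the conditioning variables. For example, the lighting in a hospital depends on the power grid, except when the emergency generator is running. Boutilier et al. [3] called this context-specific independence (CSI). In the labeled DAGs (LDAGs) of Pensar et al. [4], the example is expressed by a label saying that the arrow from *Grid* to *Lighting* vanishes when *Generator* is on.

Corander et al. [5] showed that deciding whether an LDAG implies a statement is coNP-hard. They proposed a calculus, here called $\mathsf C$, which combines the semi-graphoid axioms, CSI-separation and reasoning by cases. After their Definition 16 they observe that the last rule may need exponentially many premises, and suggest that this might not be avoidable. Their hardness theorem supports the suggestion only conditionally. It says nothing about systems whose steps are hard to check, or about LDAGs whose consequences are easy to recognize.

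The same article introduces CSI-atoms in team semantics [6], where independence is a property of relations and a context may be a formula. There are thus two natural ways to try to shorten derivations: stronger rules and more expressive contexts.

In this article we show that both fail, as long as the rules have few premises and are sound for all distributions or for all teams, and the contexts mention only conditioning variables. The outcome changes when the intersection axiom is added. The table gives the worst-case number of lines for maximal and regular LDAGs on $n$ binary variables. All the lower bounds hold with bounded in-degree.

| Rules | Contexts $X_C=e$ | Arbitrary sets of conditioning values |
|---|---|---|
| $\mathsf C$ and all sound rules with $o(n)$ premises | at least $2^{(1-\varepsilon)n}$ | at least $2^{\Omega(n)}$ |
| $\mathsf C$ and intersection | at least $2^{\Omega(n)}$ | $O(n^4)$ |

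The first row is our main result and is proved in Section 3. The hard statement has a derivation of length at most $2^n$, so no such system improves much on its proof by exhaustive case analysis. Yet intersection derives it in $O(n^2)$ lines. The second row is proved in Section 4. That section also shows that intersection derives nothing that $\mathsf C$ cannot, so the gap is purely one of length.

Concerning earlier work, Matúš [7] showed that semi-graphoid inferences from an arbitrary set of premises can be exponentially long. Studený [8] showed that no finite set of rules is complete for arbitrary CI premises. Our premises come from a single LDAG, and we know of no earlier unconditional lower bound in this setting. Tikka et al. [9] give a sufficient test for implied statements which conditions on extra variables, removes them by contraction or intersection, and merges equivalent contexts. Our upper bounds use steps of this kind. Lemma 9 is related to the factorization theorem for finite factored sets [10, 11]. From the study of resolution we borrow parity constraints on expanders [12], lines of intermediate complexity [13] and bottleneck counting [14]. Bounds of the form $2^{(1-\varepsilon)n}$ were proved for regular resolution by Beck and Impagliazzo [15].

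## 2. Labeled graphs and derivations

### 2.1. Labeled directed acyclic graphs

We identify variables with nodes in $\Delta=\{1,\dots,n\}$, numbered so that arrows point from smaller to larger nodes. Node $j$ has a finite outcome space $\mathcal X_j$ with at least two elements, and a set of parents $\Pi_j$.

An LDAG $G_L$ is a DAG $G$ with a *label* $\mathcal L_{(i,j)}\subseteq\mathcal X_{\Pi_j\setminus\{i\}}$ on each arrow $(i,j)$. The set $I_{loc}(G_L)$ contains the local statements $X_j\perp X_{\{1,\dots,j-1\}\setminus\Pi_j}\mid X_{\Pi_j}$. It also contains $X_j\perp X_i\mid X_{\Pi_j\setminus\{i\}}=e$ for each $e\in\mathcal L_{(i,j)}$.

For each $e\in\mathcal L_{(i,j)}$, declare all configurations of $\Pi_j$ extending $e$ equivalent. This generates a partition of $\mathcal X_{\Pi_j}$ into *classes*. As in [4, 5], all LDAGs are assumed to have two properties:

- *Maximality:* if all configurations extending $e\in\mathcal X_{\Pi_j\setminus\{i\}}$ lie in one class, then $e\in\mathcal L_{(i,j)}$.
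- *Regularity:* no label is the whole of $\mathcal X_{\Pi_j\setminus\{i\}}$.

The positive distributions satisfying $I_{loc}(G_L)$ are those of the form

$$P(x)=\prod_j\theta_j(x_j\mid \text{class of }x_{\Pi_j}),\tag{1}$$

where the $\theta_j(\cdot\mid c)$ are arbitrary positive probability vectors.

### 2.2. Statements and rules

**Definition 1 (Statement).** A *statement* is an expression $(A\perp B\mid S)_\varphi$, where $A,B,S\subseteq\Delta$ are disjoint and the *context* $\varphi\subseteq\mathcal X_\Delta$ is an event depending only on $X_S$. Its *shape* is $(A,B,S)$.

A distribution satisfies it if $X_A$ and $X_B$ are independent given $X_S=s$, for every $s$ of positive probability allowed by $\varphi$. A *team*, that is, a subset of $\mathcal X_\Delta$, satisfies it if for every allowed $s$ the pairs $(x_A,x_B)$ occurring with $s$ form a Cartesian product.

A context of the form $X_C=e$, with $C\subseteq S$, is a *value context*. Statements with value contexts are the usual CSI statements, and $C=\emptyset$ gives the CI statements. General statements correspond to those CSI-atoms of [5, Definition 24] whose formula mentions only conditioning variables.

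Let $G(\varphi)$ be obtained from $G$ by deleting each arrow $(i,j)$ such that $x_{\Pi_j\setminus\{i\}}\in\mathcal L_{(i,j)}$ for all $x\in\varphi$. We call $(A\perp B\mid S)_\varphi$ an *axiom* if $S$ $d$-separates $A$ from $B$ in $G(\varphi)$. For value contexts this is CSI-separation, which is exactly what the CSI-rule derives [5, Theorem 15]. All members of $I_{loc}(G_L)$ are axioms. An axiom counts as one line.

The following rules are applied with the same context in the premises and the conclusion. Juxtaposition denotes union.

1. **Symmetry:** $A\perp B\mid S\Rightarrow B\perp A\mid S$.
2. **Decomposition:** $A\perp BB'\mid S\Rightarrow A\perp B\mid S$.
3. **Weak union:** $A\perp BB'\mid S\Rightarrow A\perp B\mid SB'$.
4. **Contraction:** $A\perp B\mid SB'$ and $A\perp B'\mid S\Rightarrow A\perp BB'\mid S$.
5. **Intersection:** $A\perp B\mid SB'$ and $A\perp B'\mid SB\Rightarrow A\perp BB'\mid S$.

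Rules 1–4 are the semi-graphoid rules, and they hold for all distributions and all teams. Rule 5 holds for positive distributions.

*Reasoning by cases* (RC) passes from statements of one shape to a statement of the same shape whose context lies in the union of their contexts. The calculus $\mathsf C$ of [5] uses value contexts, the axioms, rules 1–4 and two forms of RC. The first merges the contexts $(X_C,X_{C'})=(e,e')$, for all $e'$, into $X_C=e$. The second passes from $X_C=e$ to one of these contexts.

Our main theorem allows much more.

**Definition 2 ($k$-derivation).** An inference is *sound* if it preserves truth in every distribution on $\mathcal X_\Delta$, or in every team. Let $k\ge2$. A *$k$-derivation* is a sequence of statements, each of which is an axiom or follows from earlier ones by a sound inference. Each inference must have at most $k$ premises, unless all its premises have the same shape. The *length* is the number of statements.

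Every derivation in $\mathsf C$ is a 2-derivation with value contexts.

## 3. Lower bounds for sound rules

In this section we prove the following theorem.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are constants $c,D>0$ with the following property. For infinitely many $n$ there are an LDAG $G_L$ on $n$ binary variables, of in-degree at most $D$, and a CI statement $\sigma$ such that:*

1. *Every distribution and every team satisfying $I_{loc}(G_L)$ satisfies $\sigma$, and $\sigma$ has a derivation in $\mathsf C$ of length at most $2^n$.*
2. *Every $k$-derivation of $\sigma$ with value contexts has length at least $2^{(1-\varepsilon)n-Dk}$.*
3. *Every $k$-derivation of $\sigma$ has length at least $2^{cn-2k}$.*
4. *In $\mathsf C$ with intersection, $\sigma$ has a derivation of length at most $Dn^2$.*

Since the in-degree is bounded, $I_{loc}(G_L)$ has $O(n)$ members, and one sound inference with $O(n)$ premises derives $\sigma$. Thus the number of premises needed to escape the exponential bounds is $\Theta(n)$.

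### 3.1. The construction

Let $\Gamma=(V,E)$ be a 12-regular graph with $m$ vertices and $q=6m$ edges such that

$$|\partial I|\ge2|I|\quad\text{whenever }I\subseteq V,\ |I|\le m/2.\tag{2}$$

Here $\partial I$ is the set of edges with exactly one endpoint in $I$. A random 12-regular graph satisfies (2) with probability tending to one [16]. We assume throughout that $m$ is large. The *neighborhood* of an edge consists of the 23 edges that share an endpoint with it, itself included.

**Lemma 4.** *For every $\eta>0$ there is an $r$ such that, for large $m$, the graph $\Gamma$ has matchings $T_f$ $(f\in E)$ with two properties. Each edge lies in at most $r$ of them, and each set of more than $m/4$ edges meets all but at most $2\eta q$ of them.*

PROOF. Take independent uniform permutations $\pi_1,\dots,\pi_r$ of $E$ and put $T_f=\{\pi_1(f),\dots,\pi_r(f)\}$. Fix a set $E'$ of more than $m/4=q/24$ edges and a set of at least $\eta q$ indices $f$. All the corresponding $T_f$ avoid $E'$ with probability at most $(23/24)^{r\eta q}$. There are at most $4^q$ choices of the two sets. So if $(23/24)^{r\eta}<1/4$, then with probability tending to one every such $E'$ misses fewer than $\eta q$ of the $T_f$.

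The expected number of $T_f$ that are not matchings is at most $22\binom r2$. With probability tending to one there are at most $\eta q$ of them, and we replace these by the empty set. □

Put $\eta=\varepsilon/8$ and choose an integer $b$ with

$$b(1-2\eta)-1\ge(1-\varepsilon/2)(b+5).\tag{3}$$

Let $M_1,\dots,M_N$ list each $T_f$ exactly $b$ times, followed by each singleton $\{e\}$ once. Thus $N=(b+1)q$, and every edge lies in at most $rb+1$ members of the list.

The LDAG has root variables $U=(U_1,\dots,U_N)$, called *switches*. For $u\in\{0,1\}^N$, let $t(u)$ be the symmetric difference of the $M_i$ with $u_i=1$. Let $M(u)$ consist of the edges of $t(u)$ that share no endpoint with another edge of $t(u)$. This is a matching, and we call its endpoints *covered*.

The remaining variables are listed in order below, with $e\in E$ and $v\in V$.

| Variable | Parents other than switches | Vanishing arrows when $U=u$ |
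|---|---|---|
| $Y$ | none | none |
| $F_e$ | $Y$ | $Y\to F_e$, if an endpoint of $e$ is covered |
| $R_v$ | $F_e$ for $e\ni v$ | none |
| $Q_e$ | $Y$, $F_e$ | none |
| $W_e$ | $Q_e$ | $Q_e\to W_e$, if $e\notin M(u)$ |
| $Z_v$ | $R_v$, and $W_e$ for $e\ni v$ | $R_v\to Z_v$, if $v$ is not covered; $W_e\to Z_v$, if $e\in M(u)$ |

Each condition in the last column depends on a bounded number of switches. These switches are made parents of the variable concerned, with empty labels. Writing $Z=\{Z_v:v\in V\}$, we take

$$\sigma:\quad Z\perp Y\mid U.$$

The number of variables is $n=N+1+3q+2m\le(b+5)q$.

For each $u$, at most one arrow into any node vanishes. Every class is therefore a singleton or a pair differing in that parent, so $G_L$ is maximal. Each arrow is present when $t(u)$ is empty or a suitable singleton, so $G_L$ is regular.

Let $H_u$ be the DAG of arrows present among the non-switch variables when $U=u$. Call $Y$ and its descendants in $H_u$ *exposed* at $u$. Then $W_e$ is exposed exactly when $e\in M(u)$. No $Z_v$ is exposed. Indeed, its parents $W_e$ in $H_u$ are roots, and if $R_v$ is a parent then all parents of $R_v$ are roots.

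PROOF OF THEOREM 3, PARTS 1 AND 4. For each $u$, the statement $Z\perp Y\mid U=u$ is an axiom. One use of RC gives $\sigma$, in $2^N+1\le2^n$ lines in all.

To see that $I_{loc}(G_L)$ implies $\sigma$ without positivity, fix $u$. Since at most one arrow into a node vanishes, RC, contraction and weak union turn $I_{loc}(G_L)$ into the local statements of $H_u$ in the context $U=u$. The semi-graphoid rules derive every $d$-separation of a DAG from its local statements [1]. Hence $\sigma$ follows from $I_{loc}(G_L)$ by rules 1–4 and RC. This proves part 1.

For part 4, let $X_1=Y,X_2,\dots,X_p$ be the variables outside $U\cup Z$, in order. For $i\le h\le p$, let $\sigma_{i,h}$ be

$$Z\perp X_i\mid U\cup(\{X_1,\dots,X_h\}\setminus\{X_i\})$$

in the context "$X_i$ is exposed". Each $\sigma_{i,p}$ is an axiom. For $i<h$ we obtain $\sigma_{i,h-1}$ by two cases. Let $K$ be its conditioning set.

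- Where $X_i$ and $X_h$ are both exposed, intersection applied to $\sigma_{i,h}$ and $\sigma_{h,h}$ gives $Z\perp X_iX_h\mid K$.
- Where $X_i$ is exposed and $X_h$ is not, there is no arrow $X_i\to X_h$, so $X_i\perp X_h\mid K$ is an axiom. Contraction with $\sigma_{i,h}$ gives $X_i\perp ZX_h\mid K$.

Decomposition and RC now give $\sigma_{i,h-1}$. Whether a variable is exposed depends on a bounded number of switches. So each step can be carried out in a bounded number of lines with value contexts. Finally, $\sigma_{1,1}=\sigma$. □

### 3.2. Removing the switches

A distribution on binary variables is *affine* if it is uniform on an affine subspace over $\mathbb F_2$. Its marginal and conditional distributions are uniform on their supports. Hence it satisfies a statement exactly when its support does as a team. Both kinds of sound inference therefore preserve truth in affine distributions.

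The *trace* of $(A\perp B\mid S)_\varphi$ is the CI statement $A\setminus U\perp B\setminus U\mid S\setminus U$. Its *range* is the set of values of $U$ that occur in $\varphi$. A *reduced line* is a pair $(\psi,\tau)$ consisting of a range and a trace. It is *active* at $u$ if $u\in\psi$.

**Lemma 5.** *A $k$-derivation of $\sigma$ of length $\ell$ yields a sequence of at most $3n\ell$ reduced lines, ending with $(\{0,1\}^N,\ Z\perp Y)$. Each line $(\psi,\tau)$ is of one of two kinds.*

- *It is local: $\tau$ is a local statement of a DAG that respects the order of the variables and contains $H_u$ for all $u\in\psi$.*
- *It has earlier lines as premises, at most $k$ in number or all with the same trace. For each $u\in\psi$, every affine distribution satisfying the traces of the premises active at $u$ satisfies $\tau$.*

*If the derivation uses value contexts, all ranges are subcubes.*

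PROOF. Replace each statement by its range and trace. Consider an inference whose conclusion has context $\varphi$, range $\psi$ and trace $\tau$, and let $u\in\psi$. Suppose an affine distribution $P$ of the non-switch variables satisfies the traces of the active premises. Any translate of $P$, extended by the constant $U=u$, satisfies all the premises, the inactive ones vacuously. It therefore satisfies the conclusion.

If $P$ violated $\tau$ at some value of the conditioning variables, we could translate that value to one occurring in $\varphi$ together with $U=u$. The translate would violate the conclusion. Hence $P$ satisfies $\tau$.

Next consider an axiom with context $\varphi$ and range $\psi$. Its trace $A\perp B\mid S$ is a $d$-separation in $H=G(\varphi)-U$, and $H$ contains $H_u$ for every $u\in\psi$. By the moralization criterion [17], the ancestral closure of $A\cup B\cup S$ in $H$ has a partition $A',B',S$ with $A\subseteq A'$ and $B\subseteq B'$, such that each node lies together with its parents in $A'\cup S$ or in $B'\cup S$.

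We derive $A'\perp B'\mid S$ by adding its nodes in order. Suppose that the next node $j$ and its parents lie in $A'\cup S$, the other case being symmetric. The local statement of $j$ in $H$ implies $j\perp B'_{<j}\mid A'_{<j}S_{<j}$. Together with $A'_{<j}\perp B'_{<j}\mid S_{<j}$, this gives $A'_{\le j}\perp B'_{\le j}\mid S_{\le j}$ by contraction and weak union.

Each node thus costs one local line and one line with at most two premises. A final decomposition gives the trace. This uses at most $2n+1$ lines, all with range $\psi$. □

A *$u$-model* is an affine distribution satisfying the local statements of $H_u$. For example, we obtain one by making each variable a linear function of its parents in $H_u$ and a private uniform bit. A trace is *$u$-valid* if it holds in all $u$-models. By induction along the sequence in Lemma 5, the trace of every line active at $u$ is $u$-valid.

### 3.3. Measuring the progress of a derivation

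Fix $u$, and write $\partial_uI=\partial I\setminus M(u)$. For $J\subseteq V$ we define a $u$-model $P_J$.

- The variable $Y$ is uniform, and all exposed variables equal $Y$.
- The unexposed $F_e$ and $R_v$ are zero.
- The $W_e$ with $e\notin M(u)$, and the $Z_w$ with $w\notin J$, are further independent uniform bits.
- For $w\in J$, the variable $Z_w$ is the sum of the $W_e$ with $e\ni w$ and $e\notin M(u)$.

All sums are modulo 2. For $v\in J$, let $P_{J,v}$ be obtained from $P_J$ by adding $Y$ to $Z_v$. We think of this as a leak at $v$, and record the leaks that a trace $\tau$ detects:

$$\mu_u(\tau)=\{v\in V: P_{J,v}\text{ violates }\tau\text{ for some }J\ni v\}.$$

**Example 1.** *In $P_{V,v}$ the sum of all the $Z_w$ equals $Y$, so $\mu_u(Z\perp Y)=V$. On the other hand, in $P_{J,v}$ every variable except $Z_v$ is generated from its parents in $H_u$ and a private bit. So the trace of a local line active at $u$ detects at most one leak.*

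The next lemma shows that a valid trace must mention the boundary of the set of leaks it detects.

**Lemma 6.** *Let $\tau=(A\perp B\mid S)$ be $u$-valid, with $\mu_u(\tau)\neq\emptyset$. After exchanging $A$ and $B$ if necessary, $B$ contains an exposed variable $y$, and $A\cup S$ contains no exposed variable. Moreover, each $v\in\mu_u(\tau)$ belongs to a set $I\subseteq\mu_u(\tau)$ such that*

1. *$W_e\in A\cup S$ for all $e\in\partial_uI$;*
2. *$P_{I,w}$ violates $A\perp y\mid S$ for all $w\in I$.*

PROOF. Let $O=A\cup B\cup S$. Delete from $\Gamma$ the edges of $M(u)$ and the edges $e$ with $W_e\in O$. Call a component $I$ of the remaining graph a *cell* if $Z_w\in O$ for all $w\in I$. Its *support* is

$$\{Z_w:w\in I\}\cup\{W_e:e\in\partial_uI\}\subseteq O.$$

In $P_{J,v}$, every linear relation among $Y$, the $Z_w$ and the unexposed $W_e$ is a sum of defining equations. It therefore has the form

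$$\sum_{w\in I}Z_w+\sum_{e\in\partial_uI}W_e=[v\in I]\,Y\tag{4}$$

for some $I\subseteq J$, where brackets denote an indicator. The left side mentions only variables of $O$ exactly when $I$ is a union of cells.

The marginal on $O\cup\{Y\}$ is thus uniform on the solutions of three kinds of equations. Exposed variables equal $Y$, unexposed $F$- and $R$-variables equal zero, and (4) holds for each cell $I\subseteq J$. The same description applies to $P_J$, with zero on the right of (4).

Validity of $\tau$ has two consequences.

(a) If $S$ contains no exposed variable, then $A$ and $B$ do not both contain one. Otherwise $P_\emptyset$ violates $\tau$.

(b) The support of a cell $I$ does not meet both $A$ and $B$. Otherwise, in $P_I$, the sum of its part in $A$ is uniform given $S$ but is determined by $B\cup S$.

Now suppose that $P_{J,v}$ violates $\tau$. If $O$ contained no exposed variable, its marginal would be the same as in the $u$-model $P_{J\setminus\{v\}}$. So $O$ contains an exposed variable $y$, which we may substitute for $Y$ in the equations.

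If every equation then lies within $A\cup S$ or within $B\cup S$, the marginal factorizes and $\tau$ holds. By (b), this would happen if $y$ could be chosen in $S$. So $S$ contains no exposed variable, and by (a) we may assume that all exposed variables of $O$ lie in $B$.

The only equation that can now fail to lie on one side is that of a cell $I$ containing $v$. Hence this cell exists and its support meets $A$. By (b), the support lies in $A\cup S$, which proves claim 1.

For $w\in I$, the only cell equation in $P_{I,w}$ is that of $I$. There $y$ is uniform given $S$ and is determined by $A\cup S$. This proves claim 2, and also $I\subseteq\mu_u(\tau)$. □

**Lemma 7.** *For every $u$, the sequence of Lemma 5 contains a line with at most $k$ premises, and a set $\mathcal T$ of these premises, with the following properties. Each member of $\mathcal T$ is active at $u$ and has nonempty $\mu_u$. The union $I^*$ of these sets $\mu_u$ satisfies $|\partial_uI^*|>m/4$.*

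PROOF. Take the first line active at $u$ whose trace detects more than $m/4$ leaks. By Example 1 it exists and is not local. Each $P_{J,v}$ is affine, so every leak detected by this line is detected by an active premise.

Each active premise detects at most $m/4$ leaks. The premises therefore do not all have the same trace, and so there are at most $k$ of them. Collect active premises with nonempty $\mu_u$ until the union $I^*$ of their sets has more than $m/4$ elements. Then $|I^*|\le m/2$. Since $M(u)$ is a matching, (2) gives $|\partial_uI^*|\ge2|I^*|-|I^*|>m/4$. □

### 3.4. The bound for arbitrary contexts

The unexposed side of a useful premise must avoid every $W_e$ with $e\in M(u)$. A fixed large set of variables rarely does so.

PROOF OF THEOREM 3, PART 3. Choose the last $q$ switches uniformly at random and set the others to zero. Then $t(u)$ is a uniformly random subset of $E$.

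For each $u$, record the line and the set $\mathcal T$ from Lemma 7. For each member of $\mathcal T$, record also which side contains no exposed variable. There are at most $3n\ell\cdot3^k$ possible records.

A record determines the set $E'$ of edges $e$ for which $W_e$ occurs in the recorded side or the conditioning set of some member of $\mathcal T$. Suppose $u$ produces this record. Every edge of $\partial_uI^*$ leaves one of the sets $I$ of Lemma 6, so $|E'|>m/4$. Also $E'\cap M(u)=\emptyset$, because the corresponding $W_e$ are unexposed.

The event $e\in M(u)$ has probability $2^{-23}$ and depends only on the restriction of $t(u)$ to the neighborhood of $e$. We can greedily choose at least $m/(4\cdot23^2)$ edges of $E'$ with disjoint neighborhoods. Each record therefore has probability at most

$$(1-2^{-23})^{m/(4\cdot23^2)}=2^{-c'm},$$

where $c'>0$ is an absolute constant. Hence $3n\ell\cdot3^k\ge2^{c'm}$. Since $n\le6(b+5)m$, the claim follows for a suitable $c>0$ and all large $m$. □

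### 3.5. The bound for value contexts

We now consider only those $u$ with $t(u)=\emptyset$. Flipping switch $i$ makes the $Z$-variables bypass $W_e$ for $e\in M_i$. They can receive the same information through $F_e$ and the $R$-variables, while $W_e$ becomes free to imitate a leak. This forces the context to fix the switch.

**Lemma 8.** *Let $t(u)=\emptyset$, and let $(\psi,\tau)$ be a line of the sequence that is active at $u$, with $\psi$ a subcube. Then $\psi$ fixes all but at most $D_0=23(rb+1)$ of the switches $U_i$ for which $M_i$ meets $\partial\mu_u(\tau)$.*

PROOF. We may assume that $\mu_u(\tau)\ne\emptyset$. Take $A,B,S,y$ from Lemma 6. Since $M(u)=\emptyset$, the unexposed variables are exactly the $W_e$ and $Z_w$. So $A\cup S$ consists of such variables.

Choose an edge $g$ such that $y$ is $Y$, $F_g$, $Q_g$, or $R_w$ with $w\in g$. Discard the at most $D_0$ indices $i$ for which $M_i$ meets the neighborhood of $g$.

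Let $i$ be another index, with an edge $e\in M_i\cap\partial\mu_u(\tau)$, and suppose that $\psi$ does not fix $U_i$. Flipping $u_i$ gives $u'\in\psi$ with $M(u')=M_i$. Thus $\tau$ is $u'$-valid.

Let $v$ be the endpoint of $e$ in $\mu_u(\tau)$, and let $I\ni v$ be given by Lemma 6. The other endpoint of $e$ is not in $I$. Take independent uniform bits $Y$ and $\omega_f$ $(f\in E)$, and define $P'$ as follows.

- For $f\notin M_i$, put $W_f=\omega_f$.
- For $f\in M_i$, put $F_f=\omega_f$ and $Q_f=W_f=\omega_f+[f=e]Y$. Put $R_w=\omega_f$ at both endpoints $w$ of $f$.
- Put $F_g=Q_g=Y$, and $R_w=Y$ at both endpoints $w$ of $g$.
- For $w\in I$, put $Z_w=\sum_{f\ni w}\omega_f$. The other $Z_w$ are fresh uniform bits.
- All remaining variables are zero.

No endpoint of $g$ is covered at $u'$. So these assignments do not conflict, and the arrow $Y\to F_g$ is present in $H_{u'}$. Each $Z_w$ can read $\omega_f$ from $W_f$ if $f\notin M_i$, and from $R_w$ if $f\in M_i$. Hence $P'$ is a $u'$-model.

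In $P'$ the variables $Y$ and $W_f$ $(f\in E)$ are independent and uniform, $y=Y$, and

$$Z_w=\sum_{f\ni w}W_f+[w=v]\,Y\qquad(w\in I).$$

So $P'$ has the same marginal on $A\cup S\cup\{y\}$ as the distribution $P_{I,v}$ defined at $u$. By Lemma 6 it violates $\tau$, a contradiction. □

PROOF OF THEOREM 3, PART 2. The map $t$ is linear and onto, so there are $2^{N-q}$ values $u$ with $t(u)=\emptyset$. For each of them, record the line and the set $\mathcal T$ from Lemma 7. There are at most $3n\ell\cdot2^k$ records.

By Lemma 4, at least $b(1-2\eta)q$ of the matchings $M_i$ meet $\partial I^*$. Every edge of $\partial I^*$ lies in $\partial\mu_u(\tau)$ for the trace $\tau$ of some member of $\mathcal T$. By Lemma 8, the ranges of the members of $\mathcal T$ together fix at least $b(1-2\eta)q-kD_0$ switches.

All $u$ with the same record lie in these ranges, and so agree on these switches. Therefore

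$$3n\ell\cdot2^k\cdot2^{N-b(1-2\eta)q+kD_0}\ \ge\ 2^{N-q}.$$

Using (3) and $n\le(b+5)q$, we obtain

$$\log_2\ell\ \ge\ (1-\varepsilon/2)n-(D_0+1)k-\log_2(3n).$$

For large $m$ this is at least $(1-\varepsilon)n-(D_0+1)k$. It remains to choose $D$ larger than $D_0+1$, the in-degree and the constant in part 4. □

## 4. The role of the intersection axiom

In this section we show that intersection and arbitrary contexts together give short derivations for every LDAG, and that intersection alone does not. Call a statement *valid* if it holds in every positive distribution satisfying $I_{loc}(G_L)$. The axioms are valid, and rules 1–5 and RC preserve validity.

### 4.1. Short derivations with arbitrary contexts

We write $A\perp B\mid x$ for the statement with conditioning set $C$ and context $X_C=x$.

**Lemma 9.** *Let $A\perp B\mid x$ be valid, with $A,B$ nonempty. Put $K=A\cup B\cup C$ and $j=\max K$.*

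1. *Suppose $j\in C$, and let $x'$ be the restriction of $x$ to $C\setminus\{j\}$. Then $Aj\perp B\mid x'$ or $A\perp Bj\mid x'$ is valid.*
2. *Suppose $B=\{j\}$, and the least node $h$ outside $K$ is smaller than $j$. Then $Ah\perp j\mid x$ or $A\perp hj\mid x$ is valid.*
3. *Suppose $B=\{j\}$ and $K=\{1,\dots,j\}$. Then the statement is an axiom.*

PROOF. We use two elementary facts. First, in a linear space of matrices of rank at most one, all members have the form $fg^{\mathsf T}$ with a common $f$, or all have this form with a common $g$. Indeed, any two nonzero members have parallel $f$'s or parallel $g$'s, since their sum has rank at most one. If two of the $f$'s are not parallel, this forces all the $g$'s to be parallel.

Second, each statement is given by polynomial equations in the parameters of (1), which range over an open subset of an affine space. If at every parameter value one of two statements holds, then one of them holds everywhere. It thus suffices to prove each alternative at a fixed parameter value.

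For claim 1, let $N_c(a,b)$ be the probability that $X_A=a$, $X_B=b$, $X_{C\setminus\{j\}}=x'$ and the parents of $j$ lie in class $c$. This does not depend on $\theta_j$, and

$$P(a,b,x',X_j=z)=\sum_c\theta_j(z\mid c)\,N_c(a,b).\tag{5}$$

For $z=x_j$ this matrix has rank at most one, for all choices of the coefficients in $(0,1)$. Hence all matrices in the span of the $N_c$ have rank at most one. By the first fact, (5) has the form $f(a)g(b,z)$ or $f(a,z)g(b)$, as required.

For claim 2, all parents of $h$ lie in $A\cup C$, so their class is a function $c(a)$ of the value of $X_A$. Summing (1) over the other variables gives

$$P(a,X_h=z,X_j=y,x)=\theta_h(z\mid c(a))\,F(a,z,y),$$

where $F$ is positive and does not depend on $\theta_h$.

If $c(a)$ is constant, varying $\theta_h$ shows that the matrices $F(\cdot,z,\cdot)$ span a space of rank at most one. We conclude as before.

Otherwise, take $a,a'$ with $c(a)\ne c(a')$. Let $\theta_h(\cdot\mid c(a))$ and $\theta_h(\cdot\mid c(a'))$ tend to point masses at $z$ and $z'$. Validity shows that $F(a,z,\cdot)$ and $F(a',z',\cdot)$ are parallel. By transitivity, all the positive vectors $F(a,z,\cdot)$ are parallel. So $Ah\perp j\mid x$ holds.

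For claim 3, the conditional distribution of $X_j$ given its predecessors is $\theta_j(\cdot\mid c)$. Validity forces all parent configurations compatible with $x$ into one class. By maximality, all arrows from $A$ to $j$ are deleted in the context $X_C=x$. The statement is then a $d$-separation. □

**Theorem 10.** *For every maximal and regular LDAG on $n$ variables, every valid statement has a derivation with $O(n^4)$ lines. The derivation uses arbitrary contexts as in Definition 1, the axioms, rules 1–5, and RC with at most two premises. The bound does not depend on the outcome spaces.*

PROOF. Let $(A\perp B\mid S)_\varphi$ be valid, and put $T=A\cup B\cup S$. We may assume that $A$ and $B$ are nonempty, since otherwise the statement is an axiom. Consider the $O(n^2)$ sets

$$K=(\{1,\dots,s\}\cup T)\cap\{1,\dots,t\},\qquad 0\le s,t\le n.$$

This family is closed under removing the largest node, and under adding the least missing node below the largest one.

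For distinct $a,b\in K$, let $[a,b,K]$ be the statement $a\perp b\mid K\setminus\{a,b\}$ with the largest context for which it is valid. We derive each of these $O(n^4)$ statements from earlier ones in $O(1)$ lines. We proceed by induction on $j=\max K$, and then on the number of nodes below $j$ missing from $K$. For each $K$, pairs containing $j$ are treated first.

*Case 1: $b=j$ and no node is missing.* By Lemma 9(3), there is no arrow $(a,j)$ at any value allowed by the context. So $[a,j,K]$ is an axiom.

*Case 2: $b=j$ and $h$ is the least missing node.* By Lemma 9(2), the context is a union $\varphi_1\cup\varphi_2$. Given $K\setminus\{a,j\}$, the statement $ah\perp j$ is valid on $\varphi_1$, and $a\perp hj$ is valid on $\varphi_2$.

By weak union, the event $\varphi_1$ is contained in the contexts of $[a,j,Kh]$ and $[h,j,Kh]$. Restrict these statements to $\varphi_1$ by RC, and apply intersection and decomposition. On $\varphi_2$ do the same with $[a,j,Kh]$ and $[a,h,Kh]$. Merge the two results by RC.

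*Case 3: $a,b<j$.* By Lemma 9(1), the context is covered by two events depending only on $K\setminus\{a,b,j\}$. Given these variables, $a\perp bj$ is valid on the first and $aj\perp b$ on the second.

On the first event, contraction applied to $[a,j,K]$ and $[a,b,K\setminus\{j\}]$ gives $a\perp bj$. Weak union then gives the required shape. The second event is symmetric, and RC finishes the case.

Finally, $\varphi$ is contained in the context of $[a,b,T]$ for all $a\in A$ and $b\in B$. Restrict these statements to $\varphi$. Then $O(n^2)$ uses of intersection combine them into $(A\perp B\mid S)_\varphi$. □

The same lemma shows that intersection affects only the length of derivations. As a by-product, this gives the completeness direction of [5, Conjecture 1].

**Corollary 11.** *Every valid statement with a value context is derivable in $\mathsf C$.*

PROOF. By RC it suffices to treat statements $A\perp B\mid x$, and we may assume that $A,B$ are nonempty. Use the induction of Theorem 10 on $K=A\cup B\cup C$, now over all sets $K$. For fixed $K$, with $j=\max K$, treat three cases in order.

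If $B=\{j\}$, use Lemma 9(3), or Lemma 9(2) and decomposition. If $j$ belongs to a larger set $B$, apply contraction to $A\perp B\setminus\{j\}\mid x$ and $A\perp j\mid x,X_{B\setminus\{j\}}$. The former is available by induction, and the latter by the first case and RC. The case $j\in A$ is symmetric. If $j\in C$, use Lemma 9(1), the preceding cases, weak union and RC. □

### 4.2. Intersection with value contexts

The remaining entry of the table follows by applying a known resolution bound to the reduction in [5, Theorem 10].

**Proposition 12.** *There are LDAGs on $n$ binary variables, of in-degree at most four, with implied CI statements whose derivations in $\mathsf C$ with intersection have length $2^{\Omega(n)}$.*

PROOF. There are unsatisfiable 3-CNF formulas with variables $U_1,\dots,U_N$ and $p=O(N)$ clauses whose resolution refutations have size $2^{\Omega(N)}$ [18]. Following [5], take a path $Y_0\to\dots\to Y_p$. Make the variables of clause $i$ further parents of $Y_i$, and let $Y_{i-1}\to Y_i$ vanish exactly when that clause is false. This LDAG implies $Y_0\perp Y_p\mid U$.

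Let $P$ make $U$ uniform and independent of a positive Markov chain $Y_0,\dots,Y_p$ whose endpoints are dependent. Given a derivation of length $\ell$, consider the statements that $P$ violates. Associate with each of them the clause negating the $U$-part of its context.

A violated axiom has $G(\varphi)\ne G$, so its clause contains an input clause. A violated conclusion of rules 1–5, or of the second form of RC, has a violated premise whose clause is contained in its own.

It remains to consider a violated conclusion of the merging form of RC. Some premise is violated, and truth in $P$ does not depend on the values that a context assigns to $U$. So there are violated premises for all values of the merged $U$-variables. Their clauses give the new clause in fewer than $\ell$ resolution steps.

The last statement receives the empty clause. We obtain a resolution refutation with weakening of size $O(\ell^2)$, and removing weakening does not increase its size. Hence $\ell=2^{\Omega(N)}$. □

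## 5. Conclusion

We studied the length of derivations from an LDAG. We constructed LDAGs of bounded in-degree on which exhaustive case analysis is nearly optimal among all calculi for CSI statements whose additional rules have $o(n)$ premises and are sound for all distributions or for all teams. Arbitrary conditions on the conditioning variables leave the length exponential. The intersection axiom adds no consequences, yet it shortens some derivations from $2^{(1-\varepsilon)n}$ lines to $O(n^2)$. Together with arbitrary contexts it always gives $O(n^4)$ lines, although those contexts may be large.

Two questions remain open. Our lower bound does not cover CSI-atoms whose context mentions variables outside the conditioning set, and it would be interesting to know whether these permit short derivations with sound rules. We also do not know whether the bound in Proposition 12 can be raised to $2^{(1-\varepsilon)n}$ for LDAGs of bounded in-degree.
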